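# Finitely Many Samples Can Lock a Neural ODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning without Forgetting (TwF) trains a neural ODE by deforming its control inside the set of controls that memorize the earlier samples. Under a transversality assumption, this set is a Banach submanifold of finite codimension. We ask whether, without that assumption, finitely many samples can leave the control no room to move. For $\dot x=\tanh(Wx+b)$ in dimension $n\ge2$, they can. Along any sufficiently rich sequence of inputs, the controls that become isolated points of their memorizing sets are dense in $L^\infty$. For an open set of datasets with at most $4n+1$ samples, the memorizing set has uncountably many isolated points. We also classify the analytic activations with bounded derivative that avoid this whenever the neurons distinguish the samples. They are the solutions of a Pearson equation, such as $\operatorname{erf}$ and $\arctan$.

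## 1 Introduction

A neural ODE has infinitely many parameters, while each training sample imposes finitely many constraints. One therefore expects that there is always room to learn another sample without disturbing the earlier ones.

We test this expectation on the model
$$\dot x=f(x,u(t))=\sigma\big(W(t)x+b(t)\big),\qquad x\in\mathbb R^n,\quad t\in[0,1],\tag{1}$$
where $\sigma$ acts componentwise and $u=(W,b)$ is a bounded measurable control.

Bayram, Liu, Belabbas and Başar [2] introduced TwF, which learns a new sample while holding the earlier outputs fixed. Bayram, Belabbas and Başar [1] showed that the controls producing those outputs form a Banach submanifold of finite codimension. They assume bracket generation, linearized controllability at each sample, and a transversality condition called strong memorization. Their example is (1) with $\sigma=\tanh$, and they motivate the last assumption by the genericity of transversal intersections. We ask whether the opposite extreme occurs in this model: *can a control be an isolated point of its memorizing set?* We call such a control locked.

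The known genericity results suggest that locking should be negligible. For finite networks, Sard's theorem makes the interpolating set a manifold of the expected dimension for almost all labels [3]. For strongly accessible analytic systems, generic smooth controls are nonsingular [4].

The closest precedents are the rigid curves of Bryant and Hsu [5], which are isolated up to reparametrization among horizontal curves with the same end-points. We use the classical principle that a definite second variation forces rigidity [6]. For neural networks, suboptimal local minima of a loss are constructed in [7,8], and we borrow from [7] the use of saturation to decouple samples. Those constructions concern imperfect fits. To our knowledge, isolated exact fits of a neural ODE have not been studied.

We prove three results.

- For $\tanh$ and similar activations, locked controls are dense in the whole control space. The inputs may be prescribed in advance.
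- Locked memorizers exist for an open set of datasets with $O(n)$ samples. Thus strong memorization is not a generic property of the data.
- Among controls whose neurons distinguish the samples, locking is impossible exactly when $\sigma$ satisfies a Pearson equation. In that case tuning can start even from a singular control.

Section 2 fixes notation and Section 3 states the results. The proofs occupy Section 4, and Section 5 lists what remains open.

## 2 Preliminaries

An *activation* is a real-analytic, non-affine function $\sigma:\mathbb R\to\mathbb R$ with bounded derivative. As in [1], controls are essentially bounded: $\mathcal V=L^\infty([0,1],\mathbb R^{n\times(n+1)})$. We write $\|\cdot\|$ for its norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the $L^2$ product and norm.

The $k$th row $v_k=(w_k,b_k)$ of a control is its $k$th *neuron*. With $\tilde x=(x,1)$, we have $f_k(x,u)=\sigma(v_k\cdot\tilde x)$. Let $\varphi(u,x)$ be the solution of (1) at time $1$ starting from $x$.

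For distinct inputs $\mathcal X=(x^1,\dots,x^q)$ and labels $\mathcal Y=(y^1,\dots,y^q)$, put
$$G(u)=\big(\varphi(u,x^i)\big)_{i\le q}\in\mathbb R^{nq},\qquad U(\mathcal X,\mathcal Y)=G^{-1}(\mathcal Y).$$
This is the memorizing set $\bigcap_iU(x^i,y^i)$ of [1], with identity readout. A control is *regular* if $dG(u)$ is onto. Near a regular control, the level set of $G$ is a submanifold of codimension $nq$.

An *output functional* has the form $\Psi_\lambda(u)=\sum_i\lambda^i\cdot\varphi(u,x^i)$. Let $x^i(t)$ be the trajectories, and let the costates solve $\dot p^i=-(\partial_xf)^\top p^i$ with $p^i(1)=\lambda^i$. The $L^2$ gradient of $\Psi_\lambda$ has rows
$$\nabla\Psi_\lambda(u)_k(t)=\sum_ip^i_k(t)\,\sigma'\big(v_k(t)\cdot\tilde x^i(t)\big)\,\tilde x^i(t).\tag{2}$$
The maps $G$ and $\nabla\Psi_\lambda:\mathcal V\to\mathcal V$ are smooth, with derivatives bounded on bounded sets.

**Definition 1 (Locked Control).** A control $u$ is *locked* by $\mathcal X$ if it is an isolated point of $G^{-1}(G(u))$ in $\mathcal V$.

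A locked control stays locked when inputs are added.

**Definition 2 (Separation).** A control *separates* $\mathcal X$ if there is a set of times $t$ of positive measure at which, for each $k$, the numbers $w_k(t)\cdot x^i(t)$, $i\le q$, are distinct.

For fixed $\mathcal X$, this condition is open, and perturbing the weights near $t=0$ shows that it is dense.

**Definition 3 (Types of Activations).** An activation is *saturating* if it is bounded and $z\sigma'(z)\to0$, $z^2\sigma''(z)\to0$ as $|z|\to\infty$. It is of *Pearson type* if
$$Q\sigma''=\ell\sigma'\tag{3}$$
for some nonzero polynomial $Q\ge0$ of degree at most two and some affine function $\ell$.

**Lemma 1.** *If $\sigma$ is of Pearson type, then $Q>0$. Up to a constant factor and an affine change of variable, $\sigma'$ is*
$$e^{-z^2}\qquad\text{or}\qquad(1+z^2)^{-m}e^{\nu\arctan z},\quad m\ge0,\ (m,\nu)\ne(0,0).$$
*Distinct translates of $\sigma'$ are linearly independent.*

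*Proof.* A real root $z_0$ of $Q$ would be double. The poles of $\sigma''/\sigma'$ are simple with positive integer residues, so $\sigma'$ would be a multiple of a power of $z-z_0$. This is impossible because $\sigma'$ is bounded and nonconstant. Integrating (3) now gives the list.

Translates of a Gaussian are that Gaussian times distinct exponentials, so they are independent. The second function equals $(1+iz)^{-m-i\nu/2}(1-iz)^{-m+i\nu/2}$. It is holomorphic for $|\operatorname{Im}z|<1$ and has exactly one singularity on $\operatorname{Im}z=1$. Distinct translates have distinct singularities, so they are independent too. ∎

Thus $\operatorname{erf}$, $\arctan$ and $z/\sqrt{1+z^2}$ are of Pearson type. The logistic function, $\tanh$, softplus, GELU and $\sin$ are not. The logistic function and $\tanh$ are saturating.

## 3 Main Results

### 3.1 Geometry of the Memorizing Set

**Theorem 1 (Locked Controls Are Dense).** *Let $n\ge2$, and let $\sigma$ be saturating and not of Pearson type. Let $x^1,x^2,\dots$ be distinct inputs whose closure has positive Lebesgue measure. For every $u^0\in\mathcal V$ and $\varepsilon>0$, some control $u$ with $\|u-u^0\|<\varepsilon$ is locked by $(x^1,\dots,x^q)$ for all large $q$.*

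Independent samples from a density satisfy the hypothesis almost surely. The labels in Theorem 1 are the outputs of $u$, so one might hope to remove locking by perturbing the data. The next result rules this out.

**Theorem 2 (Locking on an Open Set of Data).** *Let $n$ and $\sigma$ be as in Theorem 1. For some $q\le4n+1$, there is a nonempty open set of pairs $(\mathcal X,\mathcal Y)\in\mathbb R^{nq}\times\mathbb R^{nq}$ for each of which $U(\mathcal X,\mathcal Y)$ has uncountably many isolated points.*

For $\tanh$, the first two assumptions of [1] hold. The vector fields of the $q$-folded system span at distinct points [9, Theorem 5.1], and $\partial f/\partial b$ is invertible. So it is transversality that fails on this open set.

In particular, the critical values of $G$ have nonempty interior. Since (1) is nonlinear in the control, this is a separate matter from the sub-Riemannian Sard conjecture, for which see [10].

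**Theorem 3 (Classification of Activations).** *Let $n\ge1$ and let $\sigma$ be any activation.*

*(a) If $\sigma$ is not of Pearson type, some control separates and is locked by a set of at most $5\lceil(n+1)/2\rceil$ inputs.*

*(b) If $\sigma$ is of Pearson type and $u$ separates a finite set $\mathcal X$, then $u$ is not locked by $\mathcal X$. Moreover, there is a continuous map $\Sigma$ from a neighborhood of $G(u)$ into $\mathcal V$ with $\Sigma(G(u))=u$ and $G(\Sigma(y))=y$.*

The order of the sample count in (a) is optimal. If $q\le n$, choose a measurable unit vector orthogonal to all the $\tilde x^i(t)$. Adding any multiple of it to a neuron changes no trajectory, so no control is locked.

The map $\Sigma$ need not exist without separation. Take $n=1$, $w\equiv0$ and $b\equiv b_0$ with $\sigma''(b_0)\neq0$. On a given bounded interval, the flows of nearby controls are all convex or all concave. Hence $G$ is not open at this control when $q\ge3$.

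### 3.2 Consequences for Tuning without Forgetting

Let $(\mathcal X^j,\mathcal Y^j)$ denote the first $j$ samples, and let $\mathcal J_{j+1}(u)=\frac12|\varphi(u,x^{j+1})-y^{j+1}|^2$.

**Corollary 1.** *Let $u\in U(\mathcal X^j,\mathcal Y^j)$ and $\mathcal J_{j+1}(u)>0$.*

*(a) If $u$ is locked by $\mathcal X^j$, every continuous path from $u$ in $U(\mathcal X^j,\mathcal Y^j)$ is constant.*

*(b) If $\sigma$ is of Pearson type and $u$ separates $\mathcal X^{j+1}$, then $\mathcal J_{j+1}$ strictly decreases along some such path.*

*Proof.* Part (a) follows from Definition 1. For (b), apply $\Sigma$ to a short segment that fixes the first $j$ outputs and moves the last one toward $y^{j+1}$. ∎

The obstruction in (a) applies to every continuous tuning rule, including rules that use higher derivatives.

## 4 Proofs of the Main Theorems

*Overview of the Proofs.* A strict local maximum of an output functional is locked, because the functional is constant on level sets of $G$. Outside the Pearson class, five samples produce a nondegenerate maximum in the scale and bias of one neuron.

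For Theorem 1, we place copies of these samples where only one neuron, during one short period, is unsaturated. For Theorem 2, we build several maxima and vary the time spent at each. In the Pearson class, a neuron is an average of nearby neurons. This lets us reach regular controls while barely changing the flow.

### 4.1 Constructing Strict Maxima

A *nondegenerate maximum* is a critical point with negative definite Hessian. The Hessian in the next lemma is a splitting matrix in the sense of [11].

**Lemma 2.** *If $\sigma$ is not of Pearson type, every open interval contains distinct points $z_1,\dots,z_M$, $M\le5$, such that for some nonzero $c_1,\dots,c_M$ the function*
$$g(\alpha,\beta)=\sum_mc_m\,\sigma\big((1+\alpha)z_m+\beta\big)$$
*has a nondegenerate maximum at $(0,0)$.*

*Proof.* Put $\tilde z=(z,1)$. Let $E\subset\mathbb R^2\times\operatorname{Sym}_2$ be the span of the pairs $(\sigma'(z)\tilde z,\ \sigma''(z)\tilde z\tilde z^\top)$ as $z$ ranges over the interval. Since $\dim E\le5$, it suffices to find $(0,A)\in E$ with $A$ negative definite.

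Suppose there is none. By convex separation, some nonzero positive semidefinite $B$ satisfies $\operatorname{tr}(BA)=0$ whenever $(0,A)\in E$. Hence there is $e\in\mathbb R^2$ with $\operatorname{tr}(BA)=e\cdot a$ for all $(a,A)\in E$. This gives
$$(\tilde z^\top B\tilde z)\,\sigma''(z)=(e\cdot\tilde z)\,\sigma'(z)$$
on the interval, and on $\mathbb R$ by analyticity. That is (3), a contradiction. ∎

**Lemma 3.** *Let $\Psi$ be an output functional and $\bar u\in\mathcal V$. Let $T(t)$ be a measurable family of invertible linear maps taking finitely many values. Put $\Gamma(\xi)=T^\top\nabla\Psi(\bar u+T\xi)$, and suppose that*
$$\|\Gamma(0)\|<r/2,\qquad\sup_{\|\xi\|\le r}\|I+D\Gamma(\xi)\|<1/2.\tag{4}$$
*Then $\xi\mapsto\xi+\Gamma(\xi)$ is a $\frac12$-contraction of the ball $\|\xi\|\le r$. If $\xi_*$ is its fixed point, then $\bar u+T\xi_*$ is locked by the inputs of $\Psi$.*

*Proof.* The contraction property follows from (4), and it gives $\|\xi_*\|\le2\|\Gamma(0)\|<r$.

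The operator $K=I+D\Gamma(\xi)$ is symmetric for the $L^2$ product. We bound its $L^2$ norm by the argument of Krein and Lax [12]. If $\eta\in\mathcal V$ and $\|\eta\|_2=1$, then $\|K\eta\|_2^2\le\|K^2\eta\|_2$. Iterating gives
$$\|K\eta\|_2^{2^m}\le\|K^{2^m}\eta\|_2\le2^{-2^m}\|\eta\|.$$
Letting $m\to\infty$ yields $\|K\eta\|_2\le\frac12$.

Since $\Gamma(\xi_*)=0$, Taylor's formula gives, throughout the ball,
$$\Psi(\bar u+T\xi)\le\Psi(\bar u+T\xi_*)-\tfrac14\|\xi-\xi_*\|_2^2 .$$
So $\bar u+T\xi_*$ is a strict local maximum of $\Psi$. ∎

We always verify (4) in the following way. Suppose each neuron of $\bar u$ sits, at each time, at a nondegenerate maximum of one of finitely many functions $h$. Choose affine *normal coordinates* centered there, in which $\nabla^2h(0)=-I$. For all small $r$, the pointwise gradient $\xi\mapsto(\nabla h(\xi_k(\cdot)))_k$ satisfies (4). So does every $\Gamma$ that is close enough to it in $C^1$ on the ball. The required closeness depends only on $n$, $r$ and the functions $h$.

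Given points $\bar x^1,\dots,\bar x^q$, define
$$F(v)=\big(\sigma(v\cdot(\bar x^i,1))\big)_{i\le q}\in\mathbb R^q .$$
Write $\lambda_k=(\lambda_k^i)_{i\le q}$.

**Lemma 4.** *Take the inputs $x^i=L\bar x^i$, and parametrize the neurons as $(w_k/L,b_k)$ with $v_k=(w_k,b_k)$. As $L\to\infty$, the gradient of $\Psi_\lambda$ with respect to $v$ converges in $C^1$ to $\big(\nabla(\lambda_k\cdot F)(v_k(\cdot))\big)_k$. Also,*
$$\big(\varphi_k(u,x^i)-x^i_k\big)_{i\le q}\longrightarrow\int_0^1F(v_k(t))\,dt .$$
*Both limits are uniform for bounded $v$, $\lambda$ and $\bar x^i$.*

*Proof.* The rescaled state $\bar x=x/L$ and the costate satisfy
$$\dot{\bar x}=L^{-1}f(\bar x,v),\qquad\dot p=-L^{-1}\partial_xf(\bar x,v)^\top p.$$
They stay within $O(1/L)$ of $\bar x^i$ and $\lambda^i$, and their derivatives in $v$ are $O(1/L)$. The gradient in $v$ is (2) with $\bar x$ in place of $x$. The displacement is $\int_0^1f(\bar x,v)\,dt$. ∎

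*Proof of Theorem 3(a).* For $1\le j\le\lceil(n+1)/2\rceil$, apply Lemma 2 on pairwise disjoint intervals to obtain functions $g_j$. Put $d_1=e_1$ and $o_1=0$. For $j\ge2$, put $d_j=e_1+e_{2j-2}$ and $o_j=e_{2j-1}$, where $e_{n+1}:=0$.

For each point $z_m$ of $g_j$, take the point $z_md_j+o_j$ with coefficient $c_m$. At the neuron $(e_1+\delta w,\delta b)$ we then have
$$c\cdot F=\sum_jg_j\big(\delta w\cdot d_j,\ \delta w\cdot o_j+\delta b\big).$$
The arguments all vanish only when $(\delta w,\delta b)=0$. Hence $(e_1,0)$ is a nondegenerate maximum of $c\cdot F$.

Put every neuron there and take $\lambda_k=c$ for all $k$. Lemmas 3 and 4 give a locked control for large $L$. As $L\to\infty$, its preactivations converge uniformly to the chosen points $z_m$, which are distinct. So it separates the inputs. ∎

### 4.2 Density

*Proof of Theorem 1.* Fix $g$, $z_m$ and $c_m$ from Lemma 2.

*Step 1: time cells.* There is a compact set of neurons with $w\ne0$ such that, for every $N$, some control $\bar u$ with neurons in this set has the following properties:

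- $\|\bar u-u^0\|<\varepsilon/2$;
- $[0,1]$ is partitioned into finitely many measurable cells $S_a\subset[t_a,t_a+1/N]$, and on $S_a$ the $k$th neuron is a constant $(w_{ak},b_{ak})$;
- no two of the vectors $w_{ak}$ are parallel.

To obtain $\bar u$, approximate $u^0$ by a simple function with nonzero weight vectors, subdivide its level sets, and perturb its values. The last property uses $n\ge2$. Below, $C$ denotes constants independent of $N$ and of a second parameter $L\ge1$.

*Step 2: auxiliary samples.* Fix $(a,k)$ and write $(w,b)=(w_{ak},b_{ak})$. Choose an orthonormal basis $\omega_1,\dots,\omega_{n-1}$ of $w^\perp$ such that $w_{a'k'}\cdot\omega_j\ne0$ for all $j$ and all $(a',k')\ne(a,k)$. A generic basis has this property. On $S_a$, parametrize the $k$th neuron by
$$v=(1+\alpha)(w,b)+\Big(L^{-1}\sum_j\gamma_j\omega_j,\ \beta\Big).$$
At the points
$$\bar x=\pm L\omega_j+\frac{z_m-b}{|w|^2}\,w,\tag{5}$$
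its preactivation is $(1+\alpha)z_m+\beta\pm\gamma_j$. With weights $c_m$, its responses at these points add up to
$$h(\alpha,\beta,\gamma)=\sum_{j,\pm}g(\alpha,\beta\pm\gamma_j).$$
This function has a nondegenerate maximum at $0$ and does not depend on $a$, $k$, $N$ or $L$.

Use normal coordinates for $h$ for every pair $(a,k)$. This writes $u=\bar u+T\xi$ with $\|T\|\le C$. Fix $r$, independently of $N$ and $L$, so small that the pointwise gradient of $h$ satisfies (4), that $Cr<\varepsilon/2$, and that $|\alpha|\le\frac12$ on the ball $\|\xi\|\le r$.

For each point (5), take as input the point that the flow of $\bar u$ carries to $\bar x$ at time $t_a$. Give it the covector $c_m\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Doing this for all $(a,k)$ defines an output functional $\Psi$.

*Step 3: decoupling.* Fix a sample belonging to $(a,k)$ and write its trajectory as $\bar x+d(t)$. Since $\sigma$ is bounded, $|d(t)|\le C$. On $S_a$, its $k$th preactivation is
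$$\zeta=(1+\alpha)z_m+\beta\pm\gamma_j+\Big((1+\alpha)w+L^{-1}\sum_i\gamma_i\omega_i\Big)\cdot d .$$
Thus the derivatives of $\sigma(\zeta)$ in $(d,\xi)$ up to order three are bounded by $C$.

For any other pair $(a',k')$, the preactivation is $\pm(1+\alpha)L\,w_{a'k'}\cdot\omega_j+O(1)$, with the $\alpha$ of that pair. For fixed $N$, its modulus is comparable to $L$. Its first derivatives in $(d,\xi)$ are $O(L)$ and its second derivatives are $O(1)$. By saturation,
$$\dot d=\mathbf 1_{S_a}(t)\,\sigma(\zeta)\,e_k+R(t,d,\xi(t)),$$
where the first and second derivatives of $R$ in $(d,\xi)$ are bounded by a number $\delta_L$. For fixed $N$, we have $\delta_L\to0$ as $L\to\infty$, uniformly over the samples.

Put $\kappa=1/N+\delta_L$ and assume $\kappa\le1$. The first and second derivatives of the right-hand side have time integrals at most $C\kappa$. Grönwall's inequality gives
$$\|D_\xi d\|+\|p-c_m\mathbf 1\|+\|D_\xi p\|\le C\kappa .$$
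For $\xi=0$ we have $d(t_a)=0$. Hence $|d(t)|\le C\kappa$ on $S_a$ for every $\xi$ in the ball.

The sample contributes
$$\mathbf 1_{S_a}\,p_k\,\partial_\xi\sigma(\zeta)+(\partial_\xi R)^\top p$$
to $\Gamma(\xi)$. The first term is supported on $S_a$. In $C^1$, it is within $C\kappa$ of the same expression with $d=0$ and $p_k=c_m$. The second term has $C^1$ norm at most $C\delta_L$.

Each cell has at most $10n(n-1)$ samples, and the total number $q_N$ of samples does not depend on $L$. Therefore $\Gamma$ is within $C(1/N+q_N\delta_L)$ of the pointwise gradient of $h$ in $C^1$. Choosing $N$ large and then $L$ large gives (4).

*Step 4: prescribed inputs.* Keep $\bar u$, $T$ and $r$ fixed. Let $\Gamma_x$ be the gradient of $\xi\mapsto\mathbf 1\cdot\varphi(\bar u+T\xi,x)$. Regard it as an element of the Banach space of $C^1$ maps on the ball that are bounded together with their derivative.

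The map $x\mapsto\Gamma_x$ is real-analytic on $\mathbb R^n$. Indeed, the state, the costate and their $\xi$-derivatives solve equations that are analytic in the unknowns, with uniformly bounded coefficients. By Grönwall's inequality, they extend holomorphically to a complex ball around any real $x$, with radius and bounds independent of $\xi$ and $t$. Cauchy's estimates then give a power series that converges in the Banach space.

Suppose a continuous linear functional annihilates every $\Gamma_{x^i}$. Its composition with $x\mapsto\Gamma_x$ is analytic and vanishes on a set of positive measure, so it vanishes identically. By Hahn–Banach, every $\Gamma_x$ lies in the closed span of the $\Gamma_{x^i}$. The same is then true of the map $\Gamma$ from Step 3.

Since (4) is an open condition, it holds for a finite combination of the $\Gamma_{x^i}$. Lemma 3 gives a locked control within $Cr<\varepsilon/2$ of $\bar u$. ∎

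The proofs of Theorems 1 and 3(a) use only the numbers $\mathbf 1\cdot\varphi(u,x^i)$. These scalar labels therefore already lock the control.

### 4.3 An Open Set of Data

**Proposition 1.** *Under the hypotheses of Theorem 2, there are distinct points $\bar x^1,\dots,\bar x^q$ with $q\le4n+1$, a vector $c\in\mathbb R^q$, and distinct nondegenerate maxima $v^0,\dots,v^A$ of $c\cdot F$ with the following property. The ranges of the $dF(v^a)$ and the vectors $F(v^a)-F(v^0)$ together span $\mathbb R^q$.*

*Proof. Step 1: a ridge.* The function $z+\sigma'/\sigma''$ is not a constant $z_0$, since otherwise $(z-z_0)^2\sigma''=-(z-z_0)\sigma'$. Apply Lemma 2 on an interval where this function is injective and $\sigma'\sigma''\ne0$. In this step, $z$, $\sigma'$ and $\sigma''$ denote vectors of values at $z_1,\dots,z_M$, and they are multiplied componentwise.

If $\sigma'=\ell(z)\sigma''$ for an affine $\ell$, then $c\cdot(\ell(z)^2\sigma'')=c\cdot(\ell(z)\sigma')=0$. This contradicts the definiteness in Lemma 2. So we may number the points such that $1$, $z$ and $\sigma'/\sigma''$ are independent on the first three.

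Choose a nonzero $\eta\in\mathbb R^M$, supported on those three points, with
$$c\cdot(\sigma''\eta)=c\cdot\big((\sigma'+z\sigma'')\eta\big)=0.\tag{6}$$
Because $z+\sigma'/\sigma''$ has distinct entries, $\eta_1\eta_2\eta_3\ne0$. Take the *base points* $z_me_1+\eta_me_2$. Let $F_0$ be the map $F$ for these points, and put $h_0=c\cdot F_0$.

For small $\theta\perp e_1$, restrict $h_0$ to the plane of neurons $(\alpha(e_1+\theta),\beta)$. By the implicit function theorem, the restriction has a nondegenerate maximum $v(\theta)$, analytic in $\theta$, with $v(0)=(e_1,0)$. Let $\zeta(\theta)\in\mathbb R^M$ be its preactivations.

The expressions in (6) are $\partial_{\theta_2}\partial_\beta h_0$ and $\partial_{\theta_2}\partial_\alpha h_0$ at $v(0)$. So the maximizing $\alpha$ and $\beta$ have zero $\theta_2$-derivative there, and $\partial_{\theta_2}\zeta(0)=\eta$.

We claim that the vectors
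$$F_0(v(\theta))-F_0(v(\theta')),\qquad\sigma'(\zeta(\theta)),\qquad\zeta(\theta)\,\sigma'(\zeta(\theta))\tag{7}$$
span $\mathbb R^M$. Their span contains their $\theta_2$-derivatives at $0$, which are $\sigma'\eta$, $\sigma''\eta$ and $(\sigma'+z\sigma'')\eta$. These span the first three coordinates. The vectors $\sigma'$ and $z\sigma'$ supply the remaining coordinates, of which there are at most two.

The vector $c$ annihilates the last two families in (7), so $h_0(v(\theta))$ is nonconstant. By analyticity, its gradient is nonzero on an open dense set. In that set we can choose distinct $\theta_0,\dots,\theta_A$ whose vectors (7) span $\mathbb R^M$. One value already supplies two independent vectors, so we may take $A\le3$. Write $v(\theta_a)=(w^a,b^a)$. No two of the $w^a$ are parallel.

*Step 2: turning these points into maxima.* Fix $a$ and write $(w,b)=(w^a,b^a)$. The vector $\nabla_wh_0(w,b)$ is nonzero and orthogonal to $w$. Choose an orthonormal basis $\omega_1,\dots,\omega_{n-1}$ of $w^\perp$ such that $w^{a'}\cdot\omega_j\ne0$ for $a'\ne a$, and such that
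$$D_j:=\omega_j\cdot\nabla_wh_0(w,b)\quad\text{satisfies}\quad D_j\,\sigma''(z_1)/\sigma'(z_1)>0 .$$
A generic basis works after changes of sign.

For large $\Lambda$, add the points $\Lambda\omega_j$ with coefficients $-D_j/(\Lambda\sigma'(z_1))$. Doing this for every $a$ gives at most $5+4(n-1)$ distinct points in total. Let $F$, $c$ and $h=c\cdot F$ now refer to all of them.

For the fixed $a$, use the affine coordinates
$$v=\Big((1+\alpha)w+\Lambda^{-1}\sum_j(\gamma_j-b-\beta)\,\omega_j,\ \ b+\beta\Big),$$
with $(\alpha,\beta)$ small and $\gamma$ bounded. The preactivation at $\Lambda\omega_j$ is exactly $\gamma_j$. By saturation, the responses at the points added for $a'\ne a$ have first and second derivatives tending to zero.

Put $\hat v=((1+\alpha)w,\,b+\beta)$. As $\Lambda\to\infty$, we have in $C^1$
$$\nabla_{\alpha,\beta}h\to\nabla_{\alpha,\beta}\big[h_0(\hat v)\big],\qquad\Lambda\,\partial_{\gamma_j}h\to\omega_j\cdot\nabla_wh_0(\hat v)-D_j\frac{\sigma'(\gamma_j)}{\sigma'(z_1)} .$$
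The limit vanishes at $\alpha=\beta=0$, $\gamma_j=z_1$. Its Jacobian there is block triangular with negative definite diagonal blocks. So $h$ has a critical point $v^a$ whose coordinates converge to these values.

Consider the Hessian of $h$ at $v^a$. Its $(\alpha,\beta)$ block has a negative definite limit, and so does $\Lambda$ times its $\gamma$ block. Its mixed block is $O(1/\Lambda)$. By the Schur complement criterion, $v^a$ is a nondegenerate maximum for large $\Lambda$.

Finally, $\partial_{\gamma_j}F(v^a)$ converges to $\sigma'(z_1)$ times the coordinate vector of the point $\Lambda\omega_j$. The vectors $\partial_\alpha F(v^a)$, $\partial_\beta F(v^a)$ and $F(v^a)-F(v^0)$ are bounded. Their base components converge to a spanning family of $\mathbb R^M$, by the choice of the $\theta_a$. Hence all these vectors span $\mathbb R^q$ for large $\Lambda$. ∎

*Proof of Theorem 2.* Take the data of Proposition 1. We have $A\ge1$, because $c$ annihilates the range of $dF(v^0)$. For $c'$ near $c$, let $v^a(c')$ be the nondegenerate maximum of $c'\cdot F$ near $v^a$. For a positive probability vector $\tau$, put
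$$\Theta(c',\tau)=\sum_a\tau_aF(v^a(c')).$$
At $c'=c$, the implicit function theorem gives
$$\partial_{c'}\Theta=\sum_a\tau_a\,dF(v^a)\big(-\nabla^2h(v^a)\big)^{-1}dF(v^a)^\top .$$
The summands are positive semidefinite, so the range of this matrix is the sum of the ranges of the $dF(v^a)$. Varying $\tau$ supplies the differences $F(v^a)-F(v^0)$. Thus $\Theta$ is a submersion there. It has a continuous right inverse $\chi\mapsto(c(\chi),\tau(\chi))$ on a closed ball $B\subset\mathbb R^q$. Shrinking $B$ keeps $c(\chi)$ as close to $c$ as we wish.

Let $\chi=(\chi_1,\dots,\chi_n)\in B^n$ and $s\in(0,1)$. Cut each of $[0,s]$ and $[s,1]$ into intervals indexed lexicographically by $(a_1,\dots,a_n)\in\{0,\dots,A\}^n$, with relative lengths $\prod_k\tau_{a_k}(\chi_k)$. On such an interval, place the $k$th reference neuron at $v^{a_k}$. It then spends total time $\tau_a(\chi_k)$ at $v^a$. Take $\lambda_k=c(\chi_k)$.

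Use the scaling of Lemma 4, with inputs $x^i$ for which $x^i/L$ is close to $\bar x^i$. If $B$ is small and $L$ is large, Lemma 3 applies uniformly in $(\chi,s)$. It gives locked controls $u_{\chi,s}$.

The fixed points of two $\frac12$-contractions differ by at most twice the uniform distance between the maps. So, as $L\to\infty$ and $x^i/L\to\bar x^i$, the rescaled neurons of $u_{\chi,s}$ converge uniformly to $v^{a_k}(c(\chi_k))$. By Lemma 4, the displacements
$$P_s(\chi)_k=\big(\varphi_k(u_{\chi,s},x^i)-x^i_k\big)_{i\le q}$$
converge to $\chi_k$, uniformly in $(\chi,s)$. Fix $L$ and an open set of inputs for which every error is less than half the radius of $B$. We may also assume that the rescaled neurons lie in disjoint neighborhoods of the $v^a$.

The map $P_s$ is continuous. To see this, rescale each time interval to a fixed length. The original lengths then enter only as factors in the state and costate equations. Hence the contraction, and with it the fixed point, depends continuously on $\chi$.

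Let $B'$ be the open ball concentric with $B$ and of half its radius. For $\chi^*\in(B')^n$, the map $\chi\mapsto\chi^*+\chi-P_s(\chi)$ sends $B^n$ into itself. Brouwer's theorem gives $\chi$ with $P_s(\chi)=\chi^*$.

Thus, for every $s$, the labels $y^i_k=x^i_k+(\chi^*_k)_i$ have a locked memorizer. These datasets form an open set. Different values of $s$ give different memorizers, since $s$ is the only time at which the index jumps from its last value to its first. ∎

### 4.4 Activations of Pearson Type

Equation (3) says that $\sigma$ is a scale function of a Pearson diffusion [13]. For $\operatorname{erf}$, the resulting maximum principle is familiar from scale-space theory [14]. We combine the diffusion with the classical chattering approximation [15].

**Lemma 5.** *Let $\sigma$ be of Pearson type and $0<\varepsilon<1$. There is a continuous random process $(\alpha_s,\beta_s)$, $0\le s\le1$, which starts at $(1,0)$, stays within $\varepsilon$ of it, and has the following properties.*

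*(i) For each $z$, the process $\sigma(\alpha_sz+\beta_s)$ and its $z$-derivatives are martingales.*

*(ii) If $z_1,\dots,z_q$ are distinct and $p\in\mathbb R^q\setminus\{0\}$, then $\sum_ip_i\sigma'(\alpha_1z_i+\beta_1)$ is not almost surely zero.*

*Proof.* By Lemma 1, we may normalize $Q=1+\kappa^2(z-z_0)^2$. With independent Brownian motions $B^1,B^2$, solve
$$dZ=dB^1+\kappa(Z-z_0)\,dB^2-\tfrac12\ell(Z)\,ds,\qquad Z_0=z .$$
The coefficients are affine, so $Z_s=\alpha_sz+\beta_s$. The term $dB^1$ appears in $d\beta$ with coefficient $1$ and does not appear in $d\alpha$. Stop $(\alpha,\beta)$ at the first time $\tau>0$ at which it is at distance $\varepsilon$ from $(1,0)$.

By Itô's formula and (3), the bounded process $\sigma(\alpha_sz+\beta_s)$ has no drift. Differentiating in $z$ under conditional expectations gives the rest of (i).

For (ii), put $\phi(\alpha,\beta)=\sum_ip_i\sigma'(\alpha z_i+\beta)$. By (i), $\alpha_s\phi(\alpha_s,\beta_s)$ is a martingale. If it vanishes at $s=1$, then $\phi$ vanishes along the whole process.

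The covariation of $\phi(\alpha,\beta)$ with $B^1$ is $\int_0^{s\wedge\tau}\partial_\beta\phi\,ds'$. So $\partial_\beta\phi$ also vanishes along the process. By induction, every $\beta$-derivative of $\phi$ vanishes at $(1,0)$. Analyticity gives $\phi(1,\cdot)\equiv0$, which contradicts Lemma 1. ∎

Now fix a control $u$ that separates $\mathcal X$. Let $K$ be a closed ball containing all trajectories from $\mathcal X$ under controls within distance $1$ of $u$. For $\|\Delta\|\le1$, put
$$[\Delta]=\sup_t\Big\|\int_0^t\big(f(\cdot,u+\Delta)-f(\cdot,u)\big)\,dt'\Big\|_{C^2(K)} .$$
This quantity is subadditive for perturbations with disjoint supports.

For $|\lambda|=1$, the trajectories and costates of $u+\Delta$ differ from those of $u$ by at most $C[\Delta]$. Indeed, let $M(t,x)$ denote the integral above. Along a trajectory $x(t)$ of $u$, the accumulated difference of the two vector fields is
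$$M(t,x(t))-\int_0^t\partial_xM\,\dot x\,dt'=O([\Delta]).$$
Grönwall's inequality gives the claim for the states. The same integration by parts, applied to $\partial_xM^\top p$, gives it for the costates.

For a set of times $S$, define a quadratic form using the trajectories and costates of $u$:
$$\mathcal E_{S,\Delta}(\lambda)=\int_S\sum_k\Big(\sum_ip^i_k(t)\,\sigma'\big((v_k+\Delta_k)(t)\cdot\tilde x^i(t)\big)\Big)^2dt .$$

**Lemma 6.** *Let $S$ be a set of separating times of positive measure, and let $0<\varepsilon\le1$. There is $e>0$ with the following property. For every $\eta>0$, there is a continuous path $(\Delta_s)_{0\le s\le1}$ in $\mathcal V$, supported in $S$, such that*
$$\Delta_0=0,\qquad\|\Delta_s\|\le\varepsilon,\qquad[\Delta_s]\le\eta,\qquad\mathcal E_{S,\Delta_1}(\lambda)\ge e|\lambda|^2 .$$

*Proof.* Cut $[0,1]$ into $N$ equal intervals. Assign to each an independent copy of the process in Lemma 5. For $t\in S$, replace every neuron $v_k(t)$ by $\alpha_sv_k(t)+(0,\beta_s)$, using the copy assigned to $t$. There are finitely many copies, so this defines a continuous path $u+\Delta_s$ in $\mathcal V$. A small stopping radius, independent of $N$, ensures $\|\Delta_s\|\le\varepsilon$.

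Fix $(t,x)$. By Lemma 5(i), each entry of $M$, $\partial_xM$ and $\partial_x^2M$ is a sum of $N$ independent martingales in $s$. Each summand starts at zero and is bounded by $C/N$. By Doob's inequality, the supremum of the sum over $s$ has mean square $O(1/N)$.

These entries are Lipschitz in $(t,x)$, uniformly in $N$, $s$ and the realization. Passing to a finite net shows that $\sup_s[\Delta_s]\to0$ in probability.

The expectation of $\mathcal E_{S,\Delta_1}$ does not depend on $N$. It is positive definite by Lemma 5(ii), because for $\lambda\ne0$ the costates never vanish simultaneously. Let $2e$ be its least eigenvalue. The entries of $\mathcal E_{S,\Delta_1}$ have variance $O(1/N)$. For large $N$, some realization therefore has all the required properties. ∎

*Proof of Theorem 3(b). Step 1: exact correction.* For $\|u'-u\|\le1$, let
$$\mu(u')=\min_{|\lambda|=1}\|\nabla\Psi_\lambda(u')\|_2^2 .$$
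This is the least eigenvalue of the Gramian $H$ of $dG(u')$, and it is bounded above. The map $\Phi(\lambda)=G(u'+\nabla\Psi_\lambda(u'))$ satisfies $D\Phi(0)=H$. Its second derivative is uniformly bounded for $|\lambda|\le1$.

Hence there is $c_0>0$ with the following property. If $\mu=\mu(u')>0$ and $|y-G(u')|\le c_0\mu^2$, then $\lambda\mapsto\lambda-H^{-1}(\Phi(\lambda)-y)$ is a $\frac12$-contraction of the ball $|\lambda|\le2c_0\mu$. Its fixed point gives a control $\mathcal C(u',y)$ with
$$G(\mathcal C(u',y))=y,\qquad\|\mathcal C(u',y)-u'\|\le C\,|y-G(u')|/\mu .\tag{8}$$
This control is regular, because $D\Phi$ is invertible on the ball. By uniqueness of the fixed point, it depends continuously on $(u',y)$.

*Step 2: a path converging to $u$.* Choose disjoint sets $S_1,S_2,\dots$ of separating times, each of positive measure. Apply Lemma 6 to $S_m$ with $\varepsilon=1/m$. This gives constants $e_m$ and, for tolerances $\eta_m$ still to be chosen, paths $\Delta^m_s$.

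Define a continuous path $\pi:[1,\infty)\to\mathcal V$ as follows. On $[m,m+1]$, start from $u+\Delta^m_1$. First add $\Delta^{m+1}_s$, with $s$ running from $0$ to $1$. Then run $\Delta^m_s$ back from $s=1$ to $s=0$. Clearly $\pi(r)\to u$ as $r\to\infty$.

On $[m,m+1]$ we have $[\pi-u]\le\eta_m+\eta_{m+1}$, and at least one of the two paths is at $s=1$. Keeping only the bias components in (2) gives
$$\sqrt{\mu(\pi)}\ge\sqrt{\min(e_m,e_{m+1})}-C(\eta_m+\eta_{m+1}).$$
We also have $|G(\pi)-G(u)|\le C(\eta_m+\eta_{m+1})$.

Put $\mu_m=\frac14\min(e_m,e_{m+1})$ and $\delta_m=c_0\mu_m^2/(2m)$. The $e_m$ do not depend on the tolerances. We can therefore choose the $\eta_m$ so that
$$\mu(\pi(r))\ge\mu_m,\qquad|G(\pi(r))-G(u)|\le\delta_m\qquad\text{for }r\in[m,m+1].$$

*Step 3: the right inverse.* Choose a continuous, strictly decreasing function $\delta:[1,\infty)\to(0,\infty)$ with $\delta\le\delta_m$ on $[m,m+1]$. It tends to zero. Put $\Sigma(G(u))=u$. For $0<|y-G(u)|<\delta(1)$, put
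$$\Sigma(y)=\mathcal C(\pi(r),y),\qquad r=\delta^{-1}\big(|y-G(u)|\big).$$
If $r\in[m,m+1]$, then $|y-G(\pi(r))|\le c_0\mu_m^2/m$. So $\Sigma$ is well defined, and it is continuous away from $G(u)$. By (8), $\|\Sigma(y)-\pi(r)\|\le C/m$. This gives continuity at $G(u)$.

Likewise, the controls $\mathcal C(\pi(r),G(u))$ are regular, have the same outputs as $u$, and converge to $u$. A regular control is never isolated in its level set. Hence $u$ is not isolated either. ∎

## 5 Summary and Future Work

For the $\tanh$ model, infinitely many parameters do not guarantee room for TwF. Locked controls are dense, and they memorize an open set of datasets. At separating controls, the activations of Pearson type are exactly those that exclude locking. For them, a continuous right inverse exists without any transversality assumption.

Isolation here is measured in $L^\infty$, the topology of [1], so it does not exclude large changes of the weights on short time intervals. We have not shown that training from a typical initialization reaches a locked control. Theorem 1 gives no bound on the number of prescribed inputs, and Theorem 2 uses widely spaced ones. We do not know whether a non-separating control can be locked when $\sigma$ is of Pearson type. Corollary 1(b) is local, and it remains to determine when its path can be continued until the new sample is memorized.
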